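\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\kr}{{\mathcal K}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bF}{\mathbf F}
\newcommand{\bO}{\mathbf O}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cfb}{C^{\mathrm{fb}}}
\newcommand{\Cea}{C^{\mathrm{ea}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Classical Feedback Can Increase the Capacity of the\\ Classical-Quantum Gel'fand--Pinsker Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
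\maketitle

\begin{abstract}
We consider classical-quantum channels with finite alphabets whose i.i.d.\ state is known to the sender, and ask whether classical feedback increases their message transmission capacity. It does not for classical channels with non-causal state information, nor for classical-quantum channels without state. We show that it can when non-causal state information and quantum outputs are combined. For every $\eps>0$ there is a channel with pure output states and non-causal capacity at most $\eps$ on which feedback of rate $\eps$ permits transmission at rate $1/\eps$.

This follows from a general coding theorem. Call a channel $\eps$-inert if using it in parallel with any other channel of our model adds at most $\eps$ to both the unassisted and the entanglement-assisted capacity. For every channel, the supremum of the non-causal feedback capacities obtained by adding an $\eps$-inert helper converges to the entanglement-assisted capacity as $\eps\to0$. The helper may depend on the channel and on $\eps$, and the sender is classical throughout.

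We also show that feedback never increases the causal capacity. Nor can it raise the rate above the non-causal capacity if the receiver has no quantum memory, or if the feedback rate tends to zero with the block length.
\end{abstract}

\section{Introduction}
We study the transmission of messages from a sender (Alice) to a receiver (Bob) over a memoryless channel that depends on an i.i.d.\ state. Alice knows the state and Bob does not. For classical channels the capacity was found by Shannon \cite{shannon-causal} when Alice learns the states causally, and by Gel'fand and Pinsker \cite{gp} when she knows all of them in advance. Boche, Cai and N\"otzel \cite{bcn} treated both problems for channels with classical input and quantum output (cq-channels). They obtained a single-letter formula for the causal capacity $C_c$ and a regularized formula for the non-causal capacity $C$. The entanglement-assisted non-causal capacity $\Cea$ had been determined by Dupuis \cite{dupuis}; see also \cite{pereg}.

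We add a noiseless classical link from Bob to Alice to the model of \cite{bcn}, and ask whether it changes the capacities. To our knowledge this question has not been considered. Both neighbouring models suggest that the answer is no. Merhav and Weissman \cite{mw} proved that feedback does not increase the capacity of the classical Gel'fand--Pinsker channel. Bowen and Nagarajan \cite{bn} proved the same for entanglement-breaking channels without state, and Ding and Wilde \cite{dw} added a strong converse. Classical feedback does help on some quantum channels \cite{bdss,ss}, but the protocols used there establish entanglement between Alice and Bob. In our model Alice has no quantum system at all.

For causal state information the answer is indeed no. For non-causal state information it is yes, and we determine how far the effect goes. The feedback capacity $\Cfb$ never exceeds $\Cea$. Conversely, to every channel one can add a helper channel which changes neither $C$ nor $\Cea$ by more than $\eps$, and after which feedback of rate $\eps$ achieves $\Cea$ up to $\eps$. In this sense classical feedback is exactly as strong as unlimited entanglement.

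Applied to an explicit channel, this result gives an unbounded gain from arbitrarily little feedback. In a variant of the example, the capacity is at most $32k$, whereas $3k$ bits of feedback per channel use allow the rate $2^k-1$. There Alice needs to know only one future state. A recent preprint \cite{lookahead} shows that feedback can help a classical channel when the look-ahead is limited to one step. By \cite{mw}, such a classical gain always stays below the non-causal capacity without feedback, which is the quantity that we exceed.

The idea of the construction is as follows. In an entanglement-assisted code, Alice performs a measurement that depends on the channel states. She thereby steers Bob's system into a random member of some ensemble, and she learns which member it is. Since she knows the states in advance, she can instead name the ensemble to the helper ahead of time. The helper's state is a table of $L$ independent samples, and its output is a superposition of these samples, each labelled by its position in the table. Bob measures the label and feeds it back, and Alice then knows which sample he holds. Without feedback she would have to prepare for all $L$ samples at once, and we show that this is of almost no use. The feedback costs only $\log L$ bits, however large the steered system is.

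A channel whose action is learned only afterwards, with the help of the receiver, is the idea behind the retro-correctable channels of \cite{bdss} and the channels of \cite{ss}. Our notion of an inert channel is that of a channel with small potential capacities in the sense of Winter and Yang \cite{wy}. The averaging over table positions is the argument used for random access codes \cite{nayak}. Yao and Jafar \cite{yj} have shown that entanglement can help even a classical channel with causal state information. For our purpose we need an entanglement gain that persists against non-causal codes with feedback. We obtain it from the states and measurements of the hidden matching problem and the Khot--Vishnoi game \cite{bjk,brsw}.

\section{Notation}
Alphabets are finite and Hilbert spaces are finite-dimensional. The symbol $\log$ denotes the binary logarithm and $\ln$ the natural one. We write $s^n=(s_1,\ldots,s_n)$ and $s_i^n=(s_i,\ldots,s_n)$. The projection onto a unit vector $|\varphi\rangle$ is written $\varphi$. The operator norm and the Euclidean norm are denoted $\|\cdot\|$, and the Hilbert--Schmidt norm $\|\cdot\|_2$.

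Random variables are regarded as quantum systems whose states are diagonal in a fixed basis. Accordingly $H$ denotes both Shannon and von Neumann entropy, $I$ mutual information and $D(\cdot\|\cdot)$ relative entropy. We use the chain rule and the data processing inequality freely.

A \emph{channel} $\cW$ consists of a state alphabet $\bS$ with a probability distribution $p$, an input alphabet $\bX$, and density operators $\rho_{s,x}$ on a Hilbert space $\kr$, one for each $(s,x)\in\bS\times\bX$. The channel is \emph{pure} if every $\rho_{s,x}$ has rank one. Over $n$ uses the state sequence $S^n$ has distribution $p^{\otimes n}$, and the outputs $B^n$ are in the state $\rho_{s^n,x^n}:=\bigotimes_i\rho_{s_i,x_i}$. The product $\cW\otimes\cW'$ has state distribution $p\otimes p'$, input alphabet $\bX\times\bX'$ and outputs $\rho_{s,x}\otimes\rho'_{s',x'}$.

\section{Definitions and preliminary results}
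An \emph{assemblage} on a quantum system $Q$ consists of alphabets $\bA$ and $\bO$, probability distributions $\mu_a$ on $\bO$ and unit vectors $|\tau_{a,o}\rangle$ such that, for some state $\sigma$,
\begin{align}\label{eq:assemblage}
\sum_{o\in\bO}\mu_a(o)\,\tau_{a,o}=\sigma\qquad\text{for all }a\in\bA.
\end{align}
Assemblages arise from measurements on a shared state. Let $\theta$ be a state on $Q'Q$, and for each $a$ let $\{E^a_x\}_x$ be a POVM on $Q'$. Take spectral decompositions
\begin{align}\label{eq:steering}
\tr_{Q'}\{(E^a_x\otimes\eins)\theta\}=\sum_j\mu_a(x,j)\,\tau_{a,(x,j)}.
\end{align}
Then \eqref{eq:assemblage} holds with $o=(x,j)$ and $\sigma=\theta_Q$.

We need two standard entropy estimates.
\begin{lemma}\label{lem:entropy}
\emph{(a)} Let $M$ be classical, and let $\hat Z$ be the result of measuring a system $Z$ in an orthonormal basis. Then $I(M;ZE)\leq I(M;\hat ZE)+\log\dim Z$.

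\emph{(b)} If $K_1,\ldots,K_L$ are independent random variables, then $\sum_rI(K_r;E)\leq I(K^L;E)$.
\end{lemma}
\begin{proof}
The measurement in (a) is a uniform mixture of $\dim Z$ unitary conjugations. It therefore does not decrease $H(ZE)$, and it increases $H(ZE|M)$ by at most $\log\dim Z$. For (b), independence gives $I(K_r;E|K^{r-1})=I(K_r;EK^{r-1})\geq I(K_r;E)$.
\end{proof}

The next two results are used only for Theorem \ref{thm:limits}(d).
\begin{lemma}[Blowing-up lemma, see \cite{ck}]\label{lem:blowup}
Fix a distribution $p$ on $\bS$ and a sequence $\alpha_n=2^{-o(n)}$. There are $\ell_n=o(n)$ and $\eta_n\to0$ such that the following holds for every $G\subset\bS^n$ with $p^{\otimes n}(G)\geq\alpha_n$: the sequences within Hamming distance $\ell_n$ of $G$ have total probability at least $1-\eta_n$.
\end{lemma}
\begin{lemma}[Approximate degree of OR \cite{bcwz}]\label{lem:poly}
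There is a constant $c$ such that for all $n$ and $0<\kappa\leq1/2$ some real polynomial $g$ of degree at most $c\sqrt{n\log(1/\kappa)}$ satisfies $|g(0)-1|\leq\kappa$ and $|g(j)|\leq\kappa$ for $j=1,\ldots,n$.
\end{lemma}

\section{Operational Definitions}
In every code the message $M$ is uniformly distributed on $\{1,\ldots,M_n\}$ and independent of $S^n$. The error $\err$ is the probability that Bob's estimate $\hat M$ differs from $M$.

\begin{definition}[Feedback code]
A feedback code for $n$ channel uses has feedback alphabets $\bF_1,\ldots,\bF_n$ and memory systems $R_0,\ldots,R_n$ held by Bob, where $R_0$ is trivial. Round $i$ consists of three steps.
\begin{enumerate}
\item Alice draws $X_i$ from a distribution $e_i(\cdot|M,S^n,X^{i-1},F^{i-1})$.
\item Bob receives $B_i$ in the state $\rho_{S_i,X_i}$.
\item Bob applies an instrument $\{\Lambda_{i,f}\}_{f\in\bF_i}$, that is, completely positive maps from $R_{i-1}B_i$ to $R_i$ whose sum preserves the trace. He sends the outcome $F_i$ to Alice.
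\end{enumerate}
The estimate is obtained from a POVM $\{D_m\}$ on $R_n$.

The \emph{feedback rate} is $\frac1n\sum_i\log|\bF_i|$. The code has \emph{look-ahead} $h$ if $e_i$ does not depend on $S_j$ for $j>i+h$, and it is \emph{causal} if it has look-ahead $0$. It has \emph{classical memory} if, for each $i$, all outputs of the maps $\Lambda_{i,f}$ are diagonal in a fixed basis of $R_i$.
\end{definition}
Bob may store a copy of $F_i$ in $R_i$, so adaptive instruments are included. When $|\bF_i|=1$ for all $i$, we recover the non-causal and causal codes of \cite{bcn}.

\begin{definition}[Entanglement-assisted code]
Alice and Bob share a state $\theta$ on $R_0'R_0$, independent of $M$ and $S^n$. Alice measures $R_0'$ with a POVM that depends on $(M,S^n)$ and uses its outcome $X^n$ as the channel input. Bob measures $R_0B^n$. There is no feedback.
\end{definition}

\begin{definition}[Achievable rates and capacities]
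A number $R\geq0$ is achievable with a class of codes if the class contains a sequence of codes with $\err\to0$ and $\liminf_n\frac1n\log M_n\geq R$. The supremum of the achievable rates is denoted $C(\cW)$ for codes without feedback, $C_c(\cW)$ for causal codes without feedback, $\Cfb(\cW)$ for feedback codes, and $\Cea(\cW)$ for entanglement-assisted codes.
\end{definition}

\begin{definition}[Inert channel]
A channel $\cG$ is \emph{$\eps$-inert} if, for every channel $\cW$,
\begin{align}
C(\cW\otimes\cG)\leq C(\cW)+\eps\qquad\text{and}\qquad\Cea(\cW\otimes\cG)\leq\Cea(\cW)+\eps.
\end{align}
\end{definition}

We will use the following known coding theorems. Consider an encoder for $n$ uses of $\cW$ whose message $M$ has an arbitrary distribution and is independent of $S^n$. It defines a cq-channel from $M$ to Bob's systems, which can be used repeatedly. The coding theorem for cq-channels \cite{holevo,sw} gives
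\begin{align}\label{eq:hsw}
I(M;B^n)\leq nC(\cW),\qquad I(M;R_0B^n)\leq n\Cea(\cW)
\end{align}
for unassisted and entanglement-assisted encoders, respectively.

Next, consider a state on $SUB$ of the form
\begin{align}\label{eq:single}
\sum_{s,x}p(s)e(x|s)\,|s\rangle\langle s|\otimes\omega_{s,x}\otimes\rho_{s,x},
\end{align}
where $e$ is a conditional distribution and the $\omega_{s,x}$ are arbitrary states of $U$. Then
\begin{align}
I(U;B)&\leq C_c(\cW)&&\text{if $U$ is classical and independent of $S$,}\label{eq:bcn-causal}\\
I(U;B)-I(U;S)&\leq C(\cW)&&\text{if $U$ is classical,}\label{eq:bcn}\\
I(U;B)-I(U;S)&\leq\Cea(\cW)&&\text{for every $U$.}\label{eq:dupuis}
\end{align}
The first two bounds are the direct parts of \cite[Theorems 1 and 2]{bcn}. The third is the direct part of \cite[Theorem 1 and Eq.~(5)]{dupuis}. The model of \cite{dupuis} allows a quantum state and a quantum input. If the channel measures both in fixed bases, its encoders reduce to those defined above.

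\section{Main Results}
We begin with the limits of what feedback can do.
\begin{theorem}\label{thm:limits}
For every channel $\cW$ the following statements hold.
\begin{enumerate}
\item[(a)] $C(\cW)\leq\Cfb(\cW)\leq\Cea(\cW)$.
\item[(b)] Causal feedback codes achieve no rate above $C_c(\cW)$.
\item[(c)] Feedback codes with classical memory achieve no rate above $C(\cW)$.
\item[(d)] Sequences of feedback codes whose feedback rates tend to zero achieve no rate above $C(\cW)$.
\end{enumerate}
\end{theorem}
\begin{remark}
Parts (a)--(c) adapt the converse arguments of \cite{gp,mw,bn,dupuis,bcn}. Part (d) uses a blowing-up argument in the spirit of \cite{ow}, with the projection onto a product vector approximated by a polynomial as in \cite{am}. By (b)--(d), a gain over $C(\cW)$ needs look-ahead, quantum memory and a positive feedback rate.
\end{remark}

Our main result says that, up to an inert helper, the upper bound in (a) is always attained.
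\begin{theorem}\label{thm:main}
Let $\cW$ be a channel, $0\leq R<\Cea(\cW)$ and $\eps>0$. There is a pure $\eps$-inert channel $\cG$ such that $R$ is achievable on $\cW\otimes\cG$ with feedback codes of feedback rate at most $\eps$ and bounded look-ahead. Moreover, for every channel $\cW$,
\begin{align}\label{eq:main}
\lim_{\eps\to0}\ \sup_{\cG\ \eps\text{-inert}}\Cfb(\cW\otimes\cG)=\Cea(\cW).
\end{align}
\end{theorem}
\begin{remark}
The helper depends on $\cW$, $R$ and $\eps$, but it is inert with respect to all channels, whatever their dimension. Equation \eqref{eq:main} gives Dupuis' capacity an operational meaning in a setting with a classical sender. The helper cannot be omitted: the channels $\cN$ constructed for the next theorem have small $\Cfb$ and large $\Cea$. We do not obtain a formula for the feedback capacity of a given channel on its own.
\end{remark}

\begin{theorem}\label{thm:examples}
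\emph{(i)} For every $\eps>0$ there are pure channels $\cN$ and $\cG$ with
\begin{align}
\Cfb(\cN)\leq\eps,\qquad\Cfb(\cG)\leq\eps,\qquad C(\cN\otimes\cG)\leq\eps,
\end{align}
such that the rate $1/\eps$ is achievable on $\cN\otimes\cG$ with feedback rate at most $\eps$.

\emph{(ii)} For every integer $k\geq1$ there is a pure channel $\cW_k$ with $C(\cW_k)\leq32k$ on which the rate $2^k-1$ is achievable with look-ahead $1$ and feedback rate at most $3k$.
\end{theorem}
\begin{remark}
Part (i) shows that $\Cfb$ is also non-additive by an arbitrarily large amount. The output of $\cW_k$ consists of $4k2^k+3k+1$ qubits. In terms of the output dimension $\Delta$, the gain in (ii) is therefore at least of order $\log\Delta/\log\log\Delta$. In that protocol Bob stores each quantum system for one round only.
\end{remark}
\begin{remark}
Since the channels are pure, Alice knows exactly which vector Bob receives. In our protocols the feedback consists of measurement outcomes that are uniformly distributed and independent of the message. Still, it cannot be replaced by shared randomness, which does not increase $C$ under the average error criterion.
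\end{remark}

\section{Proofs}
We first construct the helper. Fix an assemblage, an integer $L\geq1$ and a number $\delta\in(0,1]$. A \emph{sample} is a random function from $\bA$ to $\bO$ whose values are independent, the value at $a$ having distribution $\mu_a$. The channel $\cG_{L,\delta}$ is defined as follows.
\begin{itemize}
\item Its state is a pair $(J,K)$. The flag $J\in\{0,1\}$ equals $1$ with probability $\delta$. The table $K=(K_z)_{z\in\mathbb Z_L}$ consists of $L$ independent samples and is independent of $J$.
\item Its input alphabet is $\bA$.
\item Its output consists of a qubit in the state $|J\rangle$, an $L$-dimensional system $Z$, and $Q$. If $J=0$, then $ZQ$ is in a fixed pure state. If $J=1$, we call the channel use \emph{active}, and on input $a$ the state vector of $ZQ$ is
\begin{align}\label{eq:helper}
\frac1{\sqrt L}\sum_{z\in\mathbb Z_L}|z\rangle\otimes|\tau_{a,K_z(a)}\rangle.
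\end{align}
\end{itemize}
This channel is pure.

\begin{lemma}\label{lem:inert}
The channel $\cG_{L,\delta}$ is $\eps$-inert with $\eps=\delta\big(\log L+\frac1L\log|\bA|\big)$.
\end{lemma}
\begin{proof}
Let $\cW$ be any channel, and take an entanglement-assisted code for $n$ uses of $\cW\otimes\cG_{L,\delta}$. An unassisted code is the special case of a trivial shared state. Put $C^\ast:=C(\cW)$ in that case and $C^\ast:=\Cea(\cW)$ otherwise. Let $E:=R_0B^n$, where $B^n$ are the outputs of $\cW$, and let $G^n$ be the outputs of the helper. By Fano's inequality and the Holevo bound it suffices to show that
\begin{align}\label{eq:inert-goal}
I(M;EG^n)\leq nC^\ast+n\eps.
\end{align}

The flags $J^n$ are independent of $M$ and appear in $G^n$ as classical variables. Hence the left side of \eqref{eq:inert-goal} is the average of the same quantity conditioned on $J^n=j^n$. We fix $j^n$ and suppress this conditioning, which does not affect the joint distribution of $M$, the states of $\cW$ and the tables.

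Let $\cI$ be the set of active positions and $\nu:=|\cI|$. The flags and the inactive outputs are now fixed and can be discarded. Write $Z$, $Q$, $A$ and $K$ for the collections, over $i\in\cI$, of the systems $Z_i$ and $Q_i$, the helper inputs $A_i$, and the tables $(K_{i,z})_{z\in\mathbb Z_L}$. For $\mathbf z\in\mathbb Z_L^{\cI}$ put
\begin{align}
K[\mathbf z]:=(K_{i,z_i})_{i\in\cI}.
\end{align}
Let $\omega$ be the joint state of $MEAK$.

Measure $Z$ in the standard basis. By \eqref{eq:helper} the outcome $\mathbf z$ is uniform and independent of $MEAK$. Given $\mathbf z$, the state of $MEQ$ is $\mathcal T(\omega_{MEAK[\mathbf z]})$. Here $\mathcal T$ is the map that reads the classical variables $A$ and $K[\mathbf z]$, prepares $Q$ in the state $\bigotimes_{i\in\cI}\tau_{A_i,K_{i,z_i}(A_i)}$, and discards $A$ and $K[\mathbf z]$. Lemma \ref{lem:entropy}(a) gives
\begin{align}\label{eq:inert-1}
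I(M;EZQ)\leq\nu\log L+\mathbb E_{\mathbf z}\,I(M;EQ)_{\mathbf z}.
\end{align}

The components of $K[\mathbf z]$ are independent samples. So \eqref{eq:assemblage} implies
\begin{align}
\mathcal T(\omega_{MEA}\otimes\omega_{K[\mathbf z]})=\omega_{ME}\otimes\sigma^{\otimes\nu}.
\end{align}
By the chain rule and data processing,
\begin{align}
I(M;EQ)_{\mathbf z}&\leq I(M;E)+I(ME;Q)_{\mathbf z}\nonumber\\
&\leq I(M;E)+D\big(\mathcal T(\omega_{MEAK[\mathbf z]})\,\big\|\,\omega_{ME}\otimes\sigma^{\otimes\nu}\big)\nonumber\\
&\leq I(M;E)+I(K[\mathbf z];MEA).\label{eq:inert-2}
\end{align}

For $r\in\mathbb Z_L$, let $\mathbf z+r$ be obtained by adding $r$ to every component of $\mathbf z$. For fixed $\mathbf z$, the $L$ variables $K[\mathbf z+r]$ are independent and together make up $K$. We apply Lemma \ref{lem:entropy}(b) to them and average over $\mathbf z$. Since $K$ is independent of $M$ and $A$ is classical, we get
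\begin{align}\label{eq:inert-3}
\mathbb E_{\mathbf z}\,I(K[\mathbf z];MEA)\leq\frac1LI(K;MEA)\leq\frac1L\big(I(K;E|M)+\nu\log|\bA|\big).
\end{align}
Now $I(M;E)+\frac1LI(K;E|M)\leq I(MK;E)$. Hence \eqref{eq:inert-1}--\eqref{eq:inert-3} yield
\begin{align}
I(M;EZQ)\leq I(MK;E)+\nu\Big(\log L+\frac1L\log|\bA|\Big).
\end{align}

The pair $(M,K)$ is independent of the states of $\cW$ and of the shared state. It can therefore be regarded as the message of an encoder for $\cW$ alone, with the inactive tables serving as local randomness. By \eqref{eq:hsw}, $I(MK;E)\leq nC^\ast$. The mean of $\nu$ is $\delta n$, and \eqref{eq:inert-goal} follows.
\end{proof}

We now show what the helper does in the presence of feedback. A \emph{strategy} for $T$ uses of $\cW$, based on a given assemblage, consists of an alphabet $\bU$, functions
\begin{align}
a:\bU\times\bS^T\to\bA,\qquad x:\bU\times\bS^T\times\bO\to\bX^T,
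\end{align}
and a POVM $\{D_y\}$ on $QB^T$. It induces the classical channel
\begin{align}\label{eq:induced}
\Phi(y|u):=\sum_{\mathbf s\in\bS^T}p^{\otimes T}(\mathbf s)\sum_{o\in\bO}\mu_{a(u,\mathbf s)}(o)\,\tr\big\{D_y\big(\tau_{a(u,\mathbf s),o}\otimes\rho_{\mathbf s,x(u,\mathbf s,o)}\big)\big\}.
\end{align}
We write $\mathrm{Cap}(\Phi)$ for the Shannon capacity of $\Phi$.

\begin{lemma}\label{lem:simulation}
Let $\cG_{L,\delta}$ be built from the assemblage of such a strategy. On $\cW\otimes\cG_{L,\delta}$, every rate below
\begin{align}
\big(1-(1-\delta)^T\big)\,\mathrm{Cap}(\Phi)/T
\end{align}
is achievable with look-ahead $2T-1$ and feedback rate at most $(\log L)/T$.
\end{lemma}
\begin{proof}
Divide time into blocks $0,1,\ldots,N$ of length $T$, ignoring any remaining channel uses. Let $u_1,\ldots,u_N\in\bU$ be the symbols to be sent, and let $\mathbf s_j$ be the states of $\cW$ in block $j$. The symbol $u_j$ is sent as follows.

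Throughout block $j-1$, Alice feeds $a_j:=a(u_j,\mathbf s_j)$ into the helper. This requires look-ahead $2T-1$. At the end of that block Bob reads the flags. If no use was active, he sends a fixed symbol and declares $u_j$ erased, and Alice uses a fixed input for $\cW$ in block $j$.

Otherwise Bob takes the first active output, measures its system $Z$, keeps its system $Q$, and feeds back the outcome $z$. Alice knows the flags, and hence the table $K$ of that channel use. She computes $o:=K_z(a_j)$ and feeds $x(u_j,\mathbf s_j,o)$ into $\cW$ during block $j$. Bob measures $\{D_y\}$ on $Q$ and these $T$ outputs of $\cW$.

The table $K$ is independent of $\mathbf s_j$, the flags and $z$. Given these, $o$ has distribution $\mu_{a_j}$, and $Q$ is in the state $\tau_{a_j,o}$. So $u_j$ is erased with probability $(1-\delta)^T$, independently of its value, and otherwise passes through $\Phi$.

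Different values of $j$ involve disjoint sets of state variables and output systems. We have thus realized $N$ uses of a discrete memoryless channel of capacity $(1-(1-\delta)^T)\mathrm{Cap}(\Phi)$, with one feedback symbol from $\mathbb Z_L$ per block. Shannon's coding theorem completes the proof.
\end{proof}

\begin{proof}[Direct part of Theorem \ref{thm:main}]
Choose $R'$ with $R<R'<\Cea(\cW)$. For all large $T$ there are entanglement-assisted codes for $T$ uses of $\cW$ with $M_T=\lfloor2^{TR'}\rfloor$ messages and errors $\err_T\to0$. The exact number of messages is obtained by discarding those with the largest error.

Let $\bU$ be the message set of such a code, and put $\bA:=\bU\times\bS^T$. Alice's POVMs are indexed by $\bA$. By \eqref{eq:steering} they define an assemblage on $Q=R_0$ with outcomes $o=(x^T,j)$. Define a strategy by
\begin{align}
a(u,\mathbf s):=(u,\mathbf s),\qquad x(u,\mathbf s,(x^T,j)):=x^T
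\end{align}
and the decoding POVM of the code. Then $\Phi$ is the channel from the message to Bob's estimate. By Fano's inequality, $\mathrm{Cap}(\Phi)\geq(1-\err_T)\log M_T-1$.

Set $L:=T$ and $\delta:=T^{-1/2}$. By Lemma \ref{lem:inert}, the helper is $\eps_T$-inert with
\begin{align}
\eps_T=T^{-1/2}\big(\log T+R'+\log|\bS|\big).
\end{align}
By Lemma \ref{lem:simulation}, look-ahead $2T-1$ and feedback rate $(\log T)/T$ suffice for every rate below
\begin{align}
\big(1-e^{-\sqrt T}\big)\,\frac{(1-\err_T)\log M_T-1}{T}.
\end{align}
As $T\to\infty$ this number tends to $R'$, while $\eps_T$ and the feedback rate tend to zero. Any sufficiently large $T$ gives the first assertion of the theorem.

It follows that the supremum in \eqref{eq:main} is at least $\Cea(\cW)$ for every $\eps>0$. If $\Cea(\cW)=0$, the same holds with the trivial helper.
\end{proof}

\begin{proof}[Direct part of Theorem \ref{thm:examples}]
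Let $q,t\geq1$ be integers and $d:=2^q$. We index the standard basis of $\mathbb C^d$ by $\mathbb F_2^q$. For a sign vector $b\in\{\pm1\}^d$ and $w\in\mathbb F_2^q$ put
\begin{align}\label{eq:sign}
|\varphi_b\rangle:=\frac1{\sqrt d}\sum_jb(j)|j\rangle,\qquad\chi_w(j):=(-1)^{w\cdot j}.
\end{align}
Sign vectors are multiplied componentwise. For each $b$, the vectors $|\varphi_{b\chi_w}\rangle$, $w\in\mathbb F_2^q$, form a real orthonormal basis.

The channel $\cN_q$ has a uniformly distributed state $b$, input $w$ and output $\varphi_{b\chi_w}$. Thus Alice selects a vector from a random basis which Bob does not know. Let $\cN_{q,t}:=\cN_q^{\otimes t}$.

Consider the following strategy for one use of $\cN_q$. The assemblage has $\bA=\{\pm1\}^d$, $\bO=\mathbb F_2^q$, uniform distributions $\mu_b$, and states $\tau_{b,v}:=\varphi_{b\chi_v}$. Its average is $\eins/d$. Let $\bU:=\mathbb F_2^q$, $a(u,b):=b$ and $x(u,b,v):=u+v$. With $b':=b\chi_v$, Bob then holds $|\varphi_{b'}\rangle\otimes|\varphi_{b'\chi_u}\rangle$.

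He first measures the projections $\sum_j|j,j+y\rangle\langle j,j+y|$, $y\in\mathbb F_2^q$. The projected vector is
\begin{align}
\frac1d\sum_jb'(j)\,b'(j+y)\,(-1)^{u\cdot(j+y)}\,|j,j+y\rangle.
\end{align}
Its squared norm is $1/d$. The substitution $j\mapsto j+y$ shows that it is an eigenvector of the swap operator with eigenvalue $(-1)^{u\cdot y}$. Bob now measures the swap operator. In total he obtains $(y,u\cdot y)$, where $y$ is uniform and independent of $u$. For uniform $u$, the mutual information between $u$ and this pair is $1-1/d$.

The $t$-fold product of this strategy is a strategy for one use of $\cN_{q,t}$ with
\begin{align}\label{eq:example-strategy}
\mathrm{Cap}(\Phi)\geq t(1-1/d),\qquad\log|\bA|=td.
\end{align}
Because the bases are real, Alice can produce the assemblage by measuring them on her halves of $t$ maximally entangled states. Therefore $\Cea(\cN_{q,t})\geq t(1-1/d)\geq t/2$.

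For (i), choose $t>2/\eps$ and then $q$ so large that
\begin{align}\label{eq:choice}
14\,tq\,2^{-q/2}\leq\eps/2.
\end{align}
Put $\cN:=\cN_{q,t}$, so that $\Cea(\cN)>1/\eps$. The direct part of Theorem \ref{thm:main} provides a pure $\frac\eps2$-inert channel $\cG$ such that $1/\eps$ is achievable on $\cN\otimes\cG$ with feedback rate at most $\eps/2$.

For (ii), take $t:=2^k$, $q:=2k$ and $L:=td=8^k$. Put $\cW_k:=\cN_{q,t}\otimes\cG_{L,1}$, with the helper built from the product assemblage above. We apply Lemma \ref{lem:simulation} with $T=\delta=1$. By \eqref{eq:example-strategy}, every rate below $2^k-2^{-k}$ is achievable with look-ahead $1$ and feedback rate at most $3k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}, parts (a)--(c)]
The inequality $C\leq\Cfb$ is clear. Fix a feedback code. Fano's inequality and the Holevo bound give
\begin{align}\label{eq:fano}
(1-\err)\log M_n\leq I(M;R_n)+1.
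\end{align}

Condition on all the classical variables $(M,S^n,X^i,F^{i-1})$. By induction on $i$, the state of $R_{i-1}B_i$ before the $i$-th instrument is
\begin{align}\label{eq:structure}
\eta(S^{i-1},X^{i-1},F^{i-1})\otimes\rho_{S_i,X_i}.
\end{align}
Here $\eta$ is obtained by applying $\Lambda_{1,F_1},\ldots,\Lambda_{i-1,F_{i-1}}$ to $\rho_{S^{i-1},X^{i-1}}$ and normalizing. In particular, the conditional distribution of $F_i$ depends only on $(S^i,X^i,F^{i-1})$.

\emph{Parts (a) and (c).} Put $U_i:=(M,S_{i+1}^n,R_{i-1})$ and $\beta_i:=I(MS_{i+1}^n;R_i)$. Then $\beta_0=0$ and $\beta_n=I(M;R_n)$. Data processing and the chain rule give
\begin{align}
\beta_i\leq I(MS_{i+1}^n;R_{i-1}B_i)\leq I(MS_{i+1}^n;R_{i-1})+I(U_i;B_i).
\end{align}
Since $S_i$ is independent of $(M,S_{i+1}^n)$, we also have
\begin{align}
\beta_{i-1}=I(MS_{i+1}^n;R_{i-1})+I(U_i;S_i).
\end{align}
Subtracting and summing over $i$, we obtain
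\begin{align}
I(M;R_n)\leq\sum_{i=1}^n\big(I(U_i;B_i)-I(U_i;S_i)\big).
\end{align}
By \eqref{eq:structure}, the state of $S_iU_iB_i$ has the form \eqref{eq:single}. So (a) follows from \eqref{eq:dupuis} and \eqref{eq:fano}. If the code has classical memory, then $U_i$ is classical, and (c) follows from \eqref{eq:bcn}.

\emph{Part (b).} Put $V_i:=(M,S^{i-1},X^{i-1},F^{i-1})$. By \eqref{eq:structure}, the state of $MR_{i-1}B_i$ is obtained from that of $V_iB_i$ by a map acting on $V_i$ only. Therefore
\begin{align}
I(M;R_i)-I(M;R_{i-1})\leq I(M;B_i|R_{i-1})\leq I(MR_{i-1};B_i)\leq I(V_i;B_i).
\end{align}
Thus every feedback code, causal or not, satisfies
\begin{align}\label{eq:past}
I(M;R_n)\leq\sum_{i=1}^nI(V_i;B_i).
\end{align}
For a causal code $V_i$ is independent of $S_i$, and each term is at most $C_c(\cW)$ by \eqref{eq:bcn-causal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}, part (d)]
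Consider codes with $\err\to0$ and $\sum_i\log|\bF_i|=o(n)$. Put
\begin{align}
\alpha:=\tfrac16\prod_{i=1}^n|\bF_i|^{-1}=2^{-o(n)}.
\end{align}
For large $n$ there is a feedback sequence $f^n$ with $\mathbb P(\hat M=M,F^n=f^n)\geq3\alpha$.

The composition of the maps $\Lambda_{i,f_i}$ is a completely positive, trace non-increasing map from $B^n$ to $R_n$. Let $D'_m$ be the image of $D_m$ under its adjoint. Then $D'_m\geq0$, $\sum_mD'_m\leq\eins$, and
\begin{align}
3\alpha\leq\frac1{M_n}\sum_{m,s^n,x^n}p^{\otimes n}(s^n)\prod_{i=1}^ne_i(x_i|m,s^n,x^{i-1},f^{i-1})\,\tr\{\rho_{s^n,x^n}D'_m\}.
\end{align}
For fixed $m$ and $s^n$, the product is a probability distribution in $x^n$.

Call $s^n$ \emph{good} for $m$ if $\tr\{\rho_{s^n,x^n}D'_m\}\geq\alpha$ for some $x^n$. On average over $m$, the good sequences have probability at least $2\alpha$. Hence there is a set $\mathbf M$ of at least $\alpha M_n$ messages for each of which the good sequences have probability at least $\alpha$.

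We define an encoder without feedback for the messages in $\mathbf M$. Given $m$ and $s^n$, it finds a nearest good sequence $\tilde s^n$ and sends an $x^n$ with $\tr\{\rho_{\tilde s^n,x^n}D'_m\}\geq\alpha$. By Lemma \ref{lem:blowup}, the sequences $s^n$ and $\tilde s^n$ differ in at most $\ell_n=o(n)$ positions with probability $1-o(1)$, uniformly in $m$.

Apply Lemma \ref{lem:test} of the appendix with $\ell=\ell_n$ to each $D'_m$, and call the resulting projection $\Pi_m$. The parameters $|\cP|$ and $1/\gamma$ of that lemma do not depend on $m$, and both are $2^{o(n)}$. Consequently
\begin{align}
\sum_{m\in\mathbf M}\Pi_m\leq\frac1\gamma\sum_{P\in\cP}P\Big(\sum_mD'_m\Big)P^\ast\leq2^{o(n)}\eins.
\end{align}

Now let $M$ be uniform on $\mathbf M$ and use the new encoder. The test $\sum_m|m\rangle\langle m|\otimes\Pi_m$ accepts the state of $MB^n$ with probability $1-o(1)$. It accepts the product of the marginals with probability at most $2^{o(n)}/M_n$. Data processing for the relative entropy and \eqref{eq:hsw} give
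\begin{align}
nC(\cW)\geq I(M;B^n)\geq(1-o(1))\big(\log M_n-o(n)\big)-1,
\end{align}
which proves (d).
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:main}]
If $\cG$ is $\eps$-inert, then Theorem \ref{thm:limits}(a) gives
\begin{align}
\Cfb(\cW\otimes\cG)\leq\Cea(\cW\otimes\cG)\leq\Cea(\cW)+\eps.
\end{align}
Together with the direct part this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:examples}]
The main step is the bound
\begin{align}\label{eq:example-bound}
\Cfb(\cN_{q,t})\leq14\,tq\,2^{-q/2}.
\end{align}

We first show that the variables $V_i$ in \eqref{eq:past} carry little information about the next state, for any channel and any feedback code. Put $\zeta_i:=I(S_{i+1}^n;V_{i+1})$, so that $\zeta_0=\zeta_n=0$. By \eqref{eq:structure}, $F_i$ is conditionally independent of $S_{i+1}^n$ given $(V_i,S_i,X_i)$. Since $S_i$ is independent of $S_{i+1}^n$, it follows that
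\begin{align}
\zeta_i=I(S_{i+1}^n;V_iS_iX_i)&\leq I(S_{i+1}^n;V_i|S_i)+\log|\bX|\nonumber\\
&=\zeta_{i-1}-I(V_i;S_i)+\log|\bX|.
\end{align}
Summing over $i$ gives
\begin{align}\label{eq:leak}
\sum_{i=1}^nI(V_i;S_i)\leq n\log|\bX|.
\end{align}

Now consider one use of $\cN_{q,t}$, with state $S=(b_1,\ldots,b_t)$, input $X=(w_1,\ldots,w_t)$ and output $B=B_{(1)}\cdots B_{(t)}$. Let $V$ be any random variable jointly distributed with $(S,X)$. Put $Y_l:=b_l\chi_{w_l}$, so that $B_{(l)}$ is in the state $\varphi_{Y_l}$. The state $S$ is a function of $(Y^t,X)$, and $H(S)=td$. Hence
\begin{align}
td-H(Y^t|V)\leq I(V;S)+tq.
\end{align}

The systems $B_{(1)},\ldots,B_{(l-1)}$ can be prepared from $Y^{l-1}$. We use this first, and then apply Lemma \ref{lem:sign} of the appendix to each conditional distribution of $Y_l$ given $(Y^{l-1},V)$:
\begin{align}
I(V;B)&\leq\sum_{l=1}^t\big(q-H(B_{(l)}|B_{(1)}\cdots B_{(l-1)}V)\big)\nonumber\\
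&\leq\sum_{l=1}^t\big(q-H(B_{(l)}|Y^{l-1}V)\big)\nonumber\\
&\leq\frac{2\pi}{\sqrt d}\sum_{l=1}^t\Big(d-H(Y_l|Y^{l-1}V)+\frac15\Big)\nonumber\\
&\leq\frac{2\pi}{\sqrt d}\Big(I(V;S)+tq+\frac t5\Big).
\end{align}
We insert this into \eqref{eq:past} and use \eqref{eq:leak} with $\log|\bX|=tq$. The result is
\begin{align}
\frac1nI(M;R_n)\leq\frac{2\pi t}{\sqrt d}\Big(2q+\frac15\Big)\leq\frac{14\,tq}{\sqrt d}.
\end{align}
By \eqref{eq:fano}, this proves \eqref{eq:example-bound}.

In (i), the bounds \eqref{eq:choice} and \eqref{eq:example-bound} give $C(\cN)\leq\Cfb(\cN)\leq\eps/2$. Since $\cG$ is $\frac\eps2$-inert, $C(\cN\otimes\cG)\leq\eps$. Applying inertness to the trivial channel, we also get $\Cfb(\cG)\leq\Cea(\cG)\leq\eps/2$.

In (ii), \eqref{eq:example-bound} gives $C(\cN_{q,t})\leq28k$. By Lemma \ref{lem:inert} and \eqref{eq:example-strategy}, the helper is $(3k+1)$-inert. Thus $C(\cW_k)\leq31k+1\leq32k$.
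\end{proof}

\section{Appendix}
\begin{lemma}\label{lem:sign}
Let $d=2^q$, let $r$ be a probability distribution on $\{\pm1\}^d$, and put $\rho:=\sum_br(b)\varphi_b$ with $\varphi_b$ as in \eqref{eq:sign}. Then
\begin{align}
q-H(\rho)\leq\frac{2\pi}{\sqrt d}\Big(d-H(r)+\frac15\Big).
\end{align}
\end{lemma}
\begin{proof}
The matrix $\rho-\eins/d$ is real and symmetric and has zero diagonal. Let $\xi$ be its Hilbert--Schmidt norm; we may assume $\xi>0$. From $H(\rho)\geq-\log\tr\{\rho^2\}$ and $\ln(1+x^2)\leq x$ for $x\geq0$ we get
\begin{align}\label{eq:purity}
q-H(\rho)\leq\log(1+d\xi^2)\leq\sqrt d\,\xi\log e.
\end{align}

Put $\Omega:=(\rho-\eins/d)/\xi$. Its eigenvalues satisfy $\sum_j\lambda_j=0$ and $\sum_j\lambda_j^2=1$, and
\begin{align}
\xi=\tr\{\Omega\rho\}=\frac1d\,\mathbb E_{b\sim r}\,b^{\mathsf T}\Omega b.
\end{align}

Let $g$ be a standard Gaussian vector in $\mathbb R^d$ and let $b$ be its sign vector, which is uniformly distributed. Since $\Omega$ has zero diagonal, $\mathbb E[g^{\mathsf T}\Omega g\,|\,b]=\frac2\pi b^{\mathsf T}\Omega b$. We use Jensen's inequality, and then $-\ln(1-x)\leq x+x^2$ for $|x|\leq1/2$:
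\begin{align}
\mathbb E\exp\Big(\frac{b^{\mathsf T}\Omega b}{2\pi}\Big)\leq\mathbb E\exp\Big(\frac{g^{\mathsf T}\Omega g}4\Big)=\prod_j\Big(1-\frac{\lambda_j}2\Big)^{-1/2}\leq e^{1/8}.
\end{align}

The relative entropy of $r$ with respect to the uniform distribution is $d-H(r)$. Its variational formula therefore gives
\begin{align}
\frac{d\,\xi}{2\pi}=\mathbb E_{b\sim r}\frac{b^{\mathsf T}\Omega b}{2\pi}\leq(d-H(r))\ln2+\frac18.
\end{align}
The lemma follows by inserting this into \eqref{eq:purity}, since $(\log e)/8<1/5$.
\end{proof}

In the last lemma we use the Weyl operators on $\kr$. They are unitary, include the identity, and form an orthogonal basis of the operators on $\kr$.

\begin{lemma}\label{lem:test}
Let $0\leq D\leq\eins$ act on $\kr^{\otimes n}$, and let $0<\alpha\leq1/2$ and $\ell\geq0$. Let $\cP$ be the set of $n$-fold tensor products of Weyl operators with at most $\ell+c\sqrt{n\log(n/\alpha)}$ non-identity factors, where $c$ is the constant of Lemma \ref{lem:poly}. Put $\gamma:=\alpha^2/(n|\cP|)^2$. Let $\Pi$ be the spectral projection of $\sum_{P\in\cP}PDP^\ast$ for the eigenvalues that are at least $\gamma$.

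If $\rho$ and $\tilde\rho$ are product states which differ in at most $\ell$ factors and $\tr\{\tilde\rho D\}\geq\alpha$, then $\tr\{\rho\,\Pi\}\geq1-9/n^2$.
\end{lemma}
\begin{proof}
For $P\in\cP$ we have $PD^2P^\ast\leq\sum_{P'\in\cP}P'DP'^\ast$. Hence
\begin{align}\label{eq:small}
\|(\eins-\Pi)PD\|\leq\sqrt\gamma.
\end{align}

Purify each factor of $\rho$ and of $\tilde\rho$ with a copy of $\kr$, using the same purification where the factors agree. Call a factor together with its purifying system a site. The resulting product vectors satisfy $|\psi\rangle=V|\tilde\psi\rangle$ for a unitary $V$ acting on at most $\ell$ sites.

Let $g$ be the polynomial of Lemma \ref{lem:poly} for $\kappa=\alpha/n$, and put
\begin{align}
\Gamma:=V\,g\Big(\sum_{i=1}^n(\eins-\tilde\psi_i)\Big).
\end{align}
The argument of $g$ has spectrum in $\{0,\ldots,n\}$, and its kernel is spanned by $|\tilde\psi\rangle$. Therefore
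\begin{align}
\big\|\Gamma-|\psi\rangle\langle\tilde\psi|\big\|\leq\alpha/n,\qquad\|\Gamma\|\leq2.
\end{align}

Moreover, $\Gamma$ is a sum of operators that act on at most $\ell+\deg g$ sites each. Expanding in the Weyl basis of $\kr^{\otimes n}$ thus gives $\Gamma=\sum_{P\in\cP}P\otimes\Gamma_P$. The coefficient $\Gamma_P$ is the normalized partial trace of $(P^\ast\otimes\eins)\Gamma$, so $\|\Gamma_P\|\leq2$.

The vector $\Gamma D|\tilde\psi\rangle$ lies within distance $\alpha/n$ of $\tr\{\tilde\rho D\}\,|\psi\rangle$. With \eqref{eq:small} we conclude that
\begin{align}
\alpha\,\big\|(\eins-\Pi)|\psi\rangle\big\|\leq\frac\alpha n+\big\|(\eins-\Pi)\Gamma D|\tilde\psi\rangle\big\|\leq\frac\alpha n+2|\cP|\sqrt\gamma=\frac{3\alpha}n.
\end{align}
Dividing by $\alpha$ and squaring proves the lemma.
\end{proof}

\end{document}
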